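\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\DD{\mathbb D}
\def\E{\mathbf E}
\def\Pr{\mathbf P}
\def\Var{\mathbf{Var}}
\def\bF{\mathbf F}
\def\one{\mathbf 1}
\def\w{\mathbf w}
\def\K{\mathcal K}
\def\G{\mathcal G}
\def\t{\theta}
\def\ii{\mathrm i}
\def\HS{\mathrm{HS}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[2]{\medskip\noindent$#1^\circ.$ \textit{#2}}

\title{One minimax estimator for all additive functionals\\ of sparse normal means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $s$-sparse vector $\t\in[-M,M]^d$ is observed in standard Gaussian noise. Minimax estimators of $\sum_iF(\t_i)$ are usually designed for a given $F$. We ask whether one signed measure $\hat\mu$, computed without knowing $F$, can make $\int F\,d\hat\mu$ minimax for all $F$ at once. If $s\ge\sqrt d$ and $M\le s^{1-\epsilon}$, the answer is yes: we build an explicit $\hat\mu$ whose risk is within a constant factor of the minimax risk for every function $F$, with no condition of smoothness or growth. For unbounded means the answer is no. For all $s\le d$, the smallest possible inflation of the quadratic risk is then of exact order $(\log\log s)^2$.
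\end{abstract}

\section{Introduction}

When several functionals of the same parameter are of interest, one would like to estimate the parameter once and plug the estimate into each of them. For nonsmooth functionals of a high-dimensional parameter, the obvious plug-in estimators are not rate-optimal. Optimal ones are built for one functional at a time, typically from a polynomial approximation of it \cite{LNS,CL}. This paper studies whether such tailoring is necessary in the sparse Gaussian mean model.

We observe $y_i=\t_i+\xi_i$, $i=1,\dots,d$, where the $\xi_i$ are independent $\mathcal N(0,1)$ variables and $\t$ belongs to
\[
\Theta=\{\t\in\RR^d:\ \|\t\|_0\le s,\ \|\t\|_\infty\le M\},\qquad 1\le s\le d,\quad 0<M\le\infty .
\]
Put $I=[-M,M]$, with $I=\RR$ if $M=\infty$. To a measurable $F:I\to\RR$ we associate the additive functional and its minimax risk,
\[
\bF(\t)=\sum_{i=1}^dF(\t_i),\qquad r(F)^2=\inf_{T}\sup_{\t\in\Theta}\E_\t\big(T-\bF(\t)\big)^2 .
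\]
The order of $r(F)$ is known for the linear and quadratic functionals \cite{CCT17} and for $|x|^\gamma$, $0<\gamma\le1$ \cite{CL,CCT20}. Collier and Comminges \cite{CC} treat a general $F$ when $s\gtrsim\sqrt d$ and $M\asymp\sqrt{\log d}$. They require $F$ to be continuous and to grow moderately, and its polynomial approximation error to be regular and not too small. Polyanskiy and Wu \cite{PW} express $r(F)$ through a $\chi^2$-modulus for bounded $F$, outside the parametric regime, and attain it by a convex program. In all these works the estimator is designed for $F$.

Since $\bF(\t)$ is the integral of $F$ against $\sum_i\delta_{\t_i}$, a generic procedure is a random signed measure $\hat\mu$ on $I$. It may depend on $y,s,d,M$, but not on $F$. We write $\hat\mu(F)=\int F\,d\hat\mu$, and define the \emph{price} $\kappa(\hat\mu)$ as the smallest $\kappa\in[1,\infty]$ such that
\begin{equation}\label{price}
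\sup_{\t\in\Theta}\E_\t\big(\hat\mu(F)-\bF(\t)\big)^2\le\kappa^2\,r(F)^2\qquad\text{for every $F$ with }r(F)<\infty .
\end{equation}
Let $\kappa^*(s,d,M)=\inf_{\hat\mu}\kappa(\hat\mu)$. Our main results are
\[
\kappa^*(s,d,M)\le C(\epsilon)\quad\text{if }s\ge\sqrt d,\ M\le s^{1-\epsilon},
\qquad\quad
\kappa^*(s,d,\infty)\asymp\log\log(16s)\quad\text{for all }s\le d .
\]
The first one covers the parameter sets of \cite{CC} with an absolute constant. On these sets, all assumptions on $F$ can be dropped, and one estimator serves for $|x|^\gamma$, $x^2$, $\log(1+x^2)$, $e^{x^4}$ and indicator functions alike. The second one shows that no such estimator exists for unbounded means, and measures the unavoidable loss. It is a statistical counterpart of Faber's theorem, by which projections onto polynomials of degree $K$ have norm at least $c\log K$.

In \eqref{price}, each $F$ is compared with its own minimax risk at the same noise level. This asks for more than optimal sample complexity, which tolerates a constant factor in the noise variance. For instance, the unbiased estimator of $\sum_i\cos(\omega\t_i)$ has variance of order $de^{\omega^2}$, so that doubling the noise variance can cost a power of $d$.

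The plug-in property for many functionals at once was studied by Bickel and Ritov \cite{BR}. For discrete distributions, unified estimators were proposed in \cite{VV,ADOS,HJW}. They have optimal sample complexity for important classes of functionals in a range of accuracies, but the bounds of \cite{HJW} lose a polynomial factor in the variance term. Han \cite{Han} proved, under an additional condition, that plugging in a distribution cannot be optimal for all Lipschitz functionals at high accuracy. Our lower bounds use his idea of attaching a different functional to each parameter. More recently, one nonparametric maximum likelihood fit was shown to solve a family of species problems up to logarithmic factors \cite{NPMLE}. We know of no earlier guarantee of the form \eqref{price} in the Gaussian model.

\subsection*{Organization of the paper}
Section~\ref{s:upper} defines the estimators and bounds their price. Section~\ref{s:lower} gives the lower bounds and lists what remains open. The theorems are proved in Section~\ref{s:proofs}, using lemmas collected in Section~\ref{s:lemmas}.

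\section{Upper bounds}\label{s:upper}

\subsection{Approximation by Gaussian convolutions}

Let $\phi$ be the standard normal density, $\phi_x=\phi(\cdot-x)$ and $Pg(x)=\int g\phi_x$. We write $\E_x$, $\Var_x$ for a single observation with mean $x$, and $\|g\|_p^2=\int|g|^2p$. If $g\in L^2(\phi_x)$, then $Pg$ is entire and the numbers $(Pg)^{(j)}(x)/\sqrt{j!}$ are the Hermite coefficients of $g$. Hence
\begin{equation}\label{fock}
\|g\|_{\phi_x}^2=\sum_{j\ge0}\frac{|(Pg)^{(j)}(x)|^2}{j!}=\frac1\pi\int_\CC|Pg(z)|^2e^{-|z-x|^2}dA(z),
\qquad |Pg(z)|\le e^{|z-x|^2/2}\|g\|_{\phi_x},
\end{equation}
where $dA$ is area measure. The threshold $t=\sqrt{2\log(d/s)}$ satisfies
\begin{equation}\label{thr}
d\phi(y)\ge s\phi(0)\ \text{ if }|y|\le t,\qquad d\phi(y)\le s\phi(|y|-t)\ \text{ if }|y|\ge t,\qquad d\,\Pr(|\xi_1|\ge t)\le s .
\end{equation}
For an interval $W\subset I$, define
\[
V_W(g)^2=d\|g\|_\phi^2+s\sup_{x\in W}\|g\|_{\phi_x}^2,\qquad V=V_I,\qquad
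\Delta(F)=\inf_g\big\{s\|F-Pg\|_{\infty,I}+V(g)\big\}.
\]
The estimator $dF(0)+\sum_i(g(y_i)-Pg(0))$ has bias at most $2s\|F-Pg\|_{\infty,I}$ and variance at most $V(g)^2$. In particular $r(F)\le2\Delta(F)$.

A converse holds after a linear preprocessing. Let $[y]$ be an integer of $I$ nearest to $y$, and put
\[
g_F(y)=\big(F([y])-F(0)\big)\one_{|y|>t},\qquad \tilde F=F-F(0)-Pg_F .
\]
Lemma~\ref{l:reduction} shows that $\Delta(\tilde F)\le Cr(F)$. Both of our estimators have the form
\begin{equation}\label{est}
\hat\mu(F)=dF(0)+\sum_{i=1}^d\big(g_F(y_i)-Pg_F(0)\big)+\sum_{i=1}^d\big(g_i(y_i)-Pg_i(0)\big),
\end{equation}
where each $g_i$ is linear in the values of $\tilde F$ on a fixed locally finite set. Thus $\hat\mu$ is a discrete signed measure, with finite support when $M<\infty$.

\subsection{Definition of the estimator and main theorem}

Assume that $s\ge\sqrt d$ and $M\le s^{1-\epsilon}$ with $0<\epsilon<1$. Put $R_0=\sqrt{\log(es^2/d)}$ and $R=\sqrt{\log(es)}$, and fix a small $\eta>0$. One half of the coordinates is used to estimate the local density of the $\t_i$'s. This rough estimate then serves as a weight in a ridge regression, which defines $g_i$ on the other half.

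\medskip\noindent\textbf{Blocks.} As in \cite{CCT20,CC}, the blocks grow with their distance to the origin. If $M>R_0$, cut $[0,M]$ into consecutive intervals $J_1,J_2,\dots$ whose lengths $R_l$ satisfy
\[
1\le R_l\,/\min\{R,\ R_0+\dist(0,J_l)\}\le3 .
\]
Set $J_{-l}=-J_l$, $R_{-l}=R_l$, $I_l=\{x\in I:\dist(x,J_l)\le4R_l\}$ and $K_l=\lceil110R_l^2\rceil$. If $M\le R_0$, use the single block $J_1=\RR$, $I_1=I$, and let $K_1$ be the least integer $K$ with $K\log(e+K/M^2)\ge100R_0^2$. In both cases, $L$ is the number of blocks.

Lemma~\ref{l:sampling}, applied on $I_l$ with $K=K_l$ and $k=1+\lfloor\eta(K_l-1)\rfloor$, provides nodes $u_a$ and polynomials $w_a$ indexed by $a=(l,j)$, $1\le j\le4K_l$. We put
\[
\sigma_a=\frac{l^{-2}+L^{-1}}{4K_l},\qquad |v|_\sigma^2=\sum_a\frac{v_a^2}{\sigma_a},\qquad\text{so that }\sum_a\sigma_a\le5 .
\]

\noindent\textbf{Weights.} Given an observation $y\sim\mathcal N(x,1)$ and an independent $z\sim\mathcal N(0,1)$, the variables $y'=y+z$ and $y''=y-z$ are independent $\mathcal N(x,2)$. The statistic $\hat w_a(y')=\int w_a(y'+\ii\sqrt2v)\phi(v)\,dv$ is unbiased for $w_a(x)$. Define vectors $Z$ and $\w(x)$ by
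\[
Z_a=\hat w_a(y')\one_{y''\in J_l},\qquad \w_a(x)=w_a(x)\,\Pr_x(y''\in J_l)\,\one_{x\in I_l}.
\]
Let $Z^{(i)}$ be the vector $Z$ computed from $y_i$, with independent variables $z$. Split $\{1,\dots,d\}$ into $\G_1$ and $\G_2$ by independent fair coins. Let $\hat\nu$ be the $|\cdot|_\sigma$-projection of
\[
\tilde\nu=2\w(0)+\frac1s\sum_{i\in\G_1}\big(Z^{(i)}-\E_0Z\big)
\]
onto $\{\nu\ge0:\sum_a\nu_a\le3\}$. Next, let
\[
p_0=d\phi+s\big(\phi_M+\phi_{-M}+\phi_{t\wedge M}+\phi_{-(t\wedge M)}\big)+\frac s{1+M}\sum_{j\in\mathbb Z\cap I}\phi_j .
\]
For integers $j$ with $t+2\le|j|\le M$, let $\hat n_j=\#\{i\in\G_1:|y_i-j|\le2\}$. Put $\hat p=p_0+\sum_j\hat n_j\phi_j$ if $\sum_j\hat n_j\le20s$, and $\hat p=p_0$ otherwise.

\medskip\noindent\textbf{Ridge regression.} For $i\in\G_2$, we take $g_i=\hat g$, where
\begin{equation}\label{ridge}
\hat g=\operatorname*{arg\,min}_g\ \Big\{s^2\sum_a(\hat\nu_a+\sigma_a)\big(\tilde F(u_a)-Pg(u_a)\big)^2+\|g\|_{\hat p}^2\Big\}.
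\end{equation}
For $i\in\G_1$, we exchange the roles of the two halves. Explicitly, $\hat g=\sum_ac_a\phi_{u_a}/\hat p$, where
\[
\sum_{a'}c_{a'}\int\frac{\phi_{u_a}\phi_{u_{a'}}}{\hat p}+\frac{c_a}{s^2(\hat\nu_a+\sigma_a)}=\tilde F(u_a)\quad\text{for all }a .
\]
The matrix of this system does not involve $F$.

\begin{theorem}\label{t:const}
Let $\sqrt d\le s\le d$ and $M\le s^{1-\epsilon}$. If $\eta=c\epsilon$ for a small enough absolute constant $c>0$, the estimator defined by \eqref{est} and \eqref{ridge} satisfies $\kappa(\hat\mu)\le C(\epsilon)$, where $C(\epsilon)$ depends only on $\epsilon$.
\end{theorem}

Since $\sqrt{2\log d}\le s^{3/4}$ when $s\ge\sqrt d$, the choice $\epsilon=1/4$ covers the sets considered in \cite{CC}.

The second result has no restriction on $s$ or $M$. We call $\hat\mu$ \emph{additive} if $\hat\mu=\sum_i\gamma(y_i)$ for a fixed map $\gamma$ from $\RR$ to signed measures.

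\begin{theorem}\label{t:loglog}
For all $1\le s\le d$ and $0<M\le\infty$, there is an additive estimator of the form \eqref{est} with $\kappa(\hat\mu)\le C\log\log(16s)$, where $C$ is an absolute constant.
\end{theorem}

This estimator is obtained by gluing local averages of ridge regressions with deterministic weights. The averages come from a minimax theorem and are not given in closed form.

\section{Optimality results}\label{s:lower}

\begin{theorem}\label{t:lower}
There is an absolute constant $c>0$ such that the following holds for all $1\le s\le d$.
\begin{enumerate}
\item[(i)] If $M\ge t+10s\log s$, every $\hat\mu$ satisfies $\kappa(\hat\mu)\ge c\log\log(16s)$.
\item[(ii)] If $M\ge t+10\log s$, every additive $\hat\mu$ satisfies $\kappa(\hat\mu)\ge c\log\log(16s)$.
\item[(iii)] If $M\ge t+10s\log s$, every nonnegative $\hat\mu$ satisfies $\kappa(\hat\mu)\ge c\sqrt s$.
\end{enumerate}
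\end{theorem}

\begin{corollary}
We have $\kappa^*(s,d,\infty)\asymp\log\log(16s)$, uniformly in $1\le s\le d$. If $s\ge\sqrt d$ and $M=s^\alpha$ with $\alpha$ fixed, then as $s\to\infty$,
\[
\kappa^*(s,d,M)\asymp\begin{cases}1&\text{if }\alpha<1,\\ \log\log s&\text{if }\alpha>1.\end{cases}
\]
\end{corollary}

By (ii), the data-dependent weights in Theorem~\ref{t:const} cannot be replaced by fixed ones once $M\ge t+10\log s$. By (iii), signs are essential for unbounded means. Any estimator $\sum_iF(\hat\t_i)$, and any plug-in of an estimated mixing distribution, then loses a factor of order $s$ in quadratic risk for some $F$.

Two ranges remain open: $M=s^{1+o(1)}$ below the bound in (i), and $s<\sqrt d$ with $M$ below that bound. There we only know that $1\le\kappa^*\le C\log\log(16s)$. As in \cite{CC}, the sparsity bound and the noise level are assumed known.

\section{Proof of theorems}\label{s:proofs}

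The letters $c,C$ denote positive absolute constants, and $C_\epsilon$ may depend on $\epsilon$. We use two classical tools. The first is Fan's minimax theorem \cite{Fan}: $\inf\max=\max\inf$ for a real function that is convex in the first variable, and affine and continuous in a second variable ranging over a compact convex set. The second is the two-constants theorem \cite[Section~4.3]{Ran}: the logarithm of the modulus of a bounded holomorphic function is at most the average of its boundary bounds under harmonic measure.

The first two terms of \eqref{est} are unbiased for $\bF(\t)-\sum_i(\tilde F(\t_i)-\tilde F(0))$. By Lemma~\ref{l:reduction}, their variance is at most $Cr(F)^2$, and $\Delta(\tilde F)\le Cr(F)$. By homogeneity, we may therefore assume in the next two subsections that
\begin{equation}\label{norm}
\tilde F=b+Pg\ \text{ on }I,\qquad s\|b\|_\infty\le1,\qquad V(g)\le1 .
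\end{equation}
It remains to show that the last sum in \eqref{est} estimates $\sum_i(\tilde F(\t_i)-\tilde F(0))$ with quadratic risk at most $C_\epsilon$, respectively $C(\log\log(16s))^2$.

\subsection{Proof of Theorem~\ref{t:const}}

Let $S$ be the support of $\t$. By symmetry, it is enough to treat the sum over $\G_2$. We note that
\begin{equation}\label{p0}
s\phi_x\le C(1+M)p_0\quad\text{for all }x\in I .
\end{equation}

\step1{A sampling inequality.} We claim that for all $h\in L^2(p_0)$ and $x\in I$,
\begin{equation}\label{samp}
|Ph(x)|\le C_\epsilon\sum_a\w_a(x)|Ph(u_a)|+C_\epsilon\|h\|_{p_0}/s .
\end{equation}
Take a block with $x\in J_l$. Then $\Pr_x(y''\in J_l)\ge c$, since $J_l$ has length at least $1$. By Lemma~\ref{l:sampling}, it suffices to approximate $Ph$ on $I_l$, within $C\|h\|_{p_0}/s$, by a polynomial of degree less than $K_l$.

Suppose that $M>R_0$. Put $x_l=0$ if $R_0+\dist(0,J_l)\le R$, and take $x_l\in J_l$ otherwise. In both cases $|x'-x_l|\le6R_l$ on $I_l$. Also $s\|h\|_{\phi_{x_l}}\le Ce^{R_l^2}\|h\|_{p_0}$, by $p_0\ge d\phi$ in the first case and by \eqref{p0} in the second. By \eqref{fock}, $s|Ph|\le Ce^{73R_l^2}\|h\|_{p_0}$ on the disc of radius $12R_l$ around $x_l$. Since $2^{-K_l}e^{73R_l^2}\le1$, the Taylor polynomial at $x_l$ has the required accuracy.

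If $M\le R_0$, the definition of $K=K_1$ forces $K\ge e^3M^2$. By \eqref{fock}, the squared Taylor remainder at $0$ is at most $\|h\|^2_{p_0}/d$ times
\[
\sum_{j\ge K}\frac{M^{2j}}{j!}\le2\Big(\frac{eM^2}K\Big)^K\le2\Big(e+\frac K{M^2}\Big)^{-K/2}\le\frac d{s^2}.
\]

\step2{Moments of $Z$.} We claim that for $x\in I$,
\begin{equation}\label{mom}
\E_x|Z|_\sigma^2\le C_\epsilon s,\qquad \E_0|Z|_\sigma^2\le C_\epsilon s^2/d,\qquad |\E_xZ-\w(x)|_\sigma\le C_\epsilon .
\end{equation}
The polynomial $w_a$ has degree at most $m=\lfloor\eta(K_l-1)\rfloor$ and is bounded by $1$ on $I_l$. Bernstein's growth inequality gives $|w_a(z)|\le(1+4|z-c_l|/|I_l|)^m$, where $c_l$ is the center of $I_l$. By Jensen's inequality and the moments of the Gaussian law,
\[
\E_x\hat w_a(y')^2\le\big(1+C(|x-c_l|+\sqrt m)/|I_l|\big)^{2m}.
\]
If $M\le R_0$, this is at most $e^{Cm\log(e+m/M^2)}\le e^{C\eta R_0^2}$, by the minimality of $K_1$. Moreover $K_1\le CR_0^2$ and $\E_xZ=\w(x)$, so \eqref{mom} follows.

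If $M>R_0$, put $D_l=\dist(x,J_l)$. The same bound is at most $e^{C\eta(R_l^2+D_l^2)}$, while $\Pr_x(y''\in J_l)\le e^{-D_l^2/4}$. For small $\eta$, the contribution of block $l$ to $\E_x|Z|_\sigma^2$ is thus at most
\[
C_\epsilon\min(l^2,L)\,e^{C\eta R_l^2-D_l^2/5}.
\]
We sum this in three ways. Using $L\le2s^{1-\epsilon}$ and $R_l\le3R$ gives the first bound in \eqref{mom}. For $x=0$, using $|l|\le1+D_l$ and $R_l\le3(R_0+D_l)$ gives the second. Finally, $\E_xZ-\w(x)$ involves only blocks with $D_l>4R_l$, and $\min(l^2,L)\le Ce^{R_l^2}$. This gives the third.

\step3{Accuracy of $\hat\nu$.} The vectors $\w(x)$ are nonnegative with mass at most $1$. Hence
\[
\nu^*=\frac1s\sum_{i\in\G_2\cap S}\w(\t_i)+\Big(2-\frac{|\G_1\cap S|}s\Big)\w(0)
\]
has mass at most $3$ and dominates $s^{-1}\sum_{i\in\G_2\cap S}(\w(\t_i)+\w(0))$. With $\beta(x)=\E_xZ-\w(x)$,
\[
s(\tilde\nu-\nu^*)=\sum_{i\in\G_1}\big(Z^{(i)}-\E_{\t_i}Z\big)+\sum_{i\in\G_1\cap S}\big(\beta(\t_i)-\beta(0)\big)+\sum_{i\in S}\pm\w(\t_i),
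\]
where the signs are the independent coins. By \eqref{mom} and $|\w(x)|_\sigma^2\le\E_x|Z|_\sigma^2$, each sum has second moment at most $C_\epsilon s^2$. Projection is a contraction, so $\E|\hat\nu-\nu^*|_\sigma^2\le C_\epsilon$.

\step4{Accuracy of $\hat p$.} Let $p_S=\sum_{i\in S}\phi_{\t_i}$ and $\Gamma=\sup_yp_S(y)/\hat p(y)$. If $|y|\le t+3$ or $|y|\ge M-1$, then $p_S(y)\le Cp_0(y)$. For any other $y$, the nearest integer $j$ satisfies $t+2\le|j|\le M$ and $p_S(y)\le C\E\hat n_j$. Therefore $\Gamma\le C$ on the event
\[
\sum_j\hat n_j\le20s,\qquad \hat n_j\ge\tfrac12\E\hat n_j-\frac s{1+M}\quad\text{for all }j .
\]
Each $\hat n_j$ is a sum of independent Bernoulli variables. Also $\sum_j\hat n_j\le5\,\#\{i:|y_i|\ge t\}$, and the last count has mean at most $2s$ by \eqref{thr}. By Chernoff's bounds, the event fails with probability at most $C(1+M)e^{-cs/(1+M)}$. Since $\Gamma\le C(1+M)$ always by \eqref{p0}, we get $\E\Gamma\le C_\epsilon$.

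\step5{Bias and variance.} We have $\|g\|_{\hat p}\le CV(g)$, so by \eqref{norm} the criterion \eqref{ridge} is at most $C$ at $g$. Thus $h=g-\hat g$ satisfies
\[
s^2\sum_a(\hat\nu_a+\sigma_a)Ph(u_a)^2+\|h\|_{\hat p}^2+\|\hat g\|_{\hat p}^2\le C .
\]
We condition on the split and on the variables indexed by $\G_1$, which fixes $\hat g$. The variance of the sum over $\G_2$ is at most $\int\hat g^2(d\phi+p_S)\le C(1+\Gamma)$. Since $\tilde F-P\hat g=b+Ph$, inequality \eqref{samp} bounds its bias by
\[
2+\sum_{i\in\G_2\cap S}\big(|Ph(\t_i)|+|Ph(0)|\big)\le C_\epsilon+C_\epsilon s\sum_a\nu_a^*|Ph(u_a)|\le C_\epsilon\big(1+|\hat\nu-\nu^*|_\sigma\big).
\]
For the last step, write $\nu^*=\hat\nu+(\nu^*-\hat\nu)$ and apply the Cauchy--Schwarz inequality to both terms. Items $3^\circ$ and $4^\circ$ now complete the proof. \qed

\subsection{Proof of Theorem~\ref{t:loglog}}

Put $n=\log s$, $\ell=\log n$ and $D=32\ell\sqrt n$. We build a linear map $\Lambda$ such that \eqref{norm} implies
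\begin{equation}\label{goal}
s\|\tilde F-P\Lambda\tilde F\|_{\infty,I}+V(\Lambda\tilde F)\le C\ell ,
\end{equation}
and we take $g_i=\Lambda\tilde F$ for all $i$. Since $s\|\tilde F\|_\infty\le1+\sqrt s$, the choice $\Lambda=0$ proves the theorem for bounded $s$. We therefore assume that $s$ is large.

In items $1^\circ$--$5^\circ$, $W\subset I$ is a compact interval with $0<|W|\le26D$, so that $|W|\le n$. We prove the analogue of \eqref{goal} on $W$. Item $6^\circ$ glues the local solutions.

\step1{Discretization.} Let $N\in[n^4,2n^4]$ be a power of $2$. Let $X$ be the set of midpoints of the $N$ subintervals of $W$ of length $\delta=|W|/N$. For every $h$,
\begin{equation}\label{grid}
\|Ph\|_{\infty,W}\le2\max_X|Ph|+V_W(h)/s^2 .
\end{equation}
Indeed, let $W'\subset W$ have length $1\wedge|W|$. By \eqref{fock}, a Taylor polynomial $q$ of degree at most $Cn$ approximates $Ph$ on $W'$ within $V_W(h)/(3s^2)$. Markov's inequality for $q'$ and $\delta/|W'|\le n^{-3}$ give $\|q\|_{\infty,W'}\le2\max_{X\cap W'}|q|$.

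Let $N'$ be the least power of $2$ that is at least $1\vee|W|$. Divide $W$ into $N'$ equal cells $A_j$ with centers $a_j$, and let $\mathcal J=\{j:A_j\not\subset[-t,t]\}$. Put $p_*=d\phi+s\phi_{\min W}+s\phi_{\max W}$. For $x\in W$ we have $s\phi_x\le p_*$ outside $W$ and on $[-t,t]$. Hence
\begin{equation}\label{cells}
V_W(h)^2\le C\|h\|_{p_*}^2+Cs\max_{j\in\mathcal J}\int_{A_j}|h|^2 .
\end{equation}

\step2{Ridge operators.} Fix weights $\nu_x\in[1/(2N),1]$, $x\in X$, and a probability vector $\tau$ with $\tau_j\ge1/(2N')$. Put $p=p_*+s\sum_j\tau_j\phi_{a_j}$. Then $\|h\|_p^2\le3V_W(h)^2\le Cn\|h\|_p^2$. Define $T:L^2(p)\to L^2(\nu)$ by $Th=sPh|_X$, and set
\[
H=T(1+T^*T)^{-1},\qquad B=HT^*,\qquad B'=T^*H .
\]
These operators are contractions. The ridge map $\Lambda_{\nu,\tau}f=H^*(sf|_X)$ satisfies, for $f=b+Pg$,
\begin{equation}\label{blocks}
\Lambda_{\nu,\tau}f=H^*(sb)+B'g,\qquad s(f-P\Lambda_{\nu,\tau}f)|_X=(1-B)(sb)+Hg .
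\end{equation}

Since $p$ is a combination of the $\phi_x$, \eqref{fock} gives $\|Th\|^2+\|h\|_p^2=\int|Ph|^2dm$ for the measure on $\CC$
\[
m=s^2\sum_{x\in X}\nu_x\delta_x+\varrho\,dA,\qquad\text{where}\quad 0<\varrho(z)\le de^{-|z|^2}+s .
\]
Polynomials are dense in $L^2(p)$, and $P$ maps them onto polynomials. So $\mathcal H=\{Ph:h\in L^2(p)\}$, with complex scalars, is the closure of the polynomials in $L^2(m)$. It has a reproducing kernel $\K$, to which Lemma~\ref{l:mobius} applies. The operator $B$ is the compression to $X$ of the orthogonal projection onto $\mathcal H$. Write $3Q$ for the interval with the same center as $Q$ and three times its length. We obtain, for every interval $Q\subset W$,
\begin{equation}\label{offB}
\|\one_QB\one_{(3Q)^c}\|_\HS\le C,\qquad\text{and}\qquad
\|H\|_\HS^2=\tr(B-B^2)=\iint_{X\times X^c}|\K|^2\,dm\,dm .
\end{equation}

\step3{The operator $H$.} We prove that
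\begin{equation}\label{count}
\|H\|_\HS^2\le C\ell .
\end{equation}
Let $U(z)=\frac12\log(s^2/d)+\frac12|z|^2$, and let $f\in\mathcal H$ have norm $1$. By \eqref{grid} and \eqref{fock},
\[
s|f|\le n^3\ \text{ on }W,\qquad s|f|\le e^{U}\ \text{ on }\CC,\qquad s|f(z)|\le sn\ \text{ if }\dist(z,W)\le\sqrt n .
\]
Let $x_*$ be the least $x\ge0$ with $U(x)\ge20\ell$. For $x\in X$ with $|x|\ge x_*+\delta$, put
\[
\rho(x)=\min\big\{\sqrt n,\ |W|/2,\ (|x|-x_*)/5\big\}.
\]
On the disc $\DD(x,\rho(x))$ we have $|U-U(x)|\le\frac{11}{50}(x^2-x_*^2)\le U(x)/2$, and $W$ contains a radius of this disc. In the disc slit along that radius, the circle has harmonic measure at most $1/6$ at all points of $\DD_x=\DD(x,2c_0\rho(x))$, for an absolute $c_0<1/2$. The two-constants theorem gives $s|f|\le n^3\min\{e^{U(x)/4},(sn)^{1/6}\}$ on $\DD_x$. Taking the supremum over $f$, we get on $\DD_x$
\[
\K(z,z)\varrho(z)\le n^6e^{-U(x)/2}+n^7s^{-2/3}\le2n^{-4}.
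\]
The union of the $\DD_x$ has area at most $n^2$, so $\int_{\cup\DD_x}\K(z,z)\varrho\,dA\le1$.

The grid points with $|x|\ge x_*+\delta$ can be covered by $C\ell$ of the discs $\DD(x,c_0\rho(x))$. Indeed, $C$ discs suffice for each dyadic range of $|x|-x_*$ between $\delta$ and $5\min(\sqrt n,|W|/2)$, and $C(1+|W|/\sqrt n)$ discs suffice for the other points. For each chosen disc, let $\varphi_x$ be the radial piecewise linear function equal to $1$ on it and to $0$ outside $\DD_x$. Put $\varphi=\max_x\varphi_x$. Since $|\varphi(z)-\varphi(z')|^2\le\sum_x|\varphi_x(z)-\varphi_x(z')|^2$, Lemma~\ref{l:mobius} and \eqref{offB} give
\begin{align*}
\|H\|_\HS^2&\le\iint|\varphi(z)-\varphi(z')|^2|\K(z,z')|^2\,dm\,dm+4\int(\one_X-\varphi)^2\K(z,z)\,dm\\
&\le C\ell+4\sum_{x\in X,\ |x|<x_*+\delta}s^2\nu_x\K(x,x).
\end{align*}
Each term of the last sum is at most $1$. By symmetry, it remains to bound the sum over $X\cap[0,x_*)$ when $x_*>0$.

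Expand $e^{-x_*\zeta-x_*^2/2}f(x_*+\zeta)=\sum_kc_k\zeta^k/\sqrt{k!}$. A change of variable in \eqref{fock} shows that $\sum_k|c_k|^2\le1/d$. For $0\le v\le x_*$ we have $e^{-2x_*v}v^{2k}/k!\le e^{-2v^2}v^{2k}/k!\le2^{-k}$. If $c_0=\dots=c_{k_0-1}=0$, it follows that
\[
s^2|f(x_*-v)|^2\le e^{2U(x_*)}2^{1-k_0}=n^{40}2^{1-k_0}.
\]
These conditions define a subspace of codimension at most $k_0$. In an orthonormal basis adapted to it, the sum is seen to be at most $k_0+Nn^{40}2^{1-k_0}$. Choosing $k_0=\lceil C\ell\rceil$ proves \eqref{count}.

\step4{The operator $B'$.} Let $T_\lambda,B'_\lambda$ correspond to the constant weights $\nu_x=\lambda/(2N)$, $1\le\lambda\le2N$. We have $T_1^*T_1\le T^*T\le T_{2N}^*T_{2N}$, and $u\mapsto u/(1+u)$ is operator monotone. So $0\le B'-B_1'\le B_{2N}'-B_1'\le1$, and by \eqref{count},
\begin{equation}\label{comp}
\|B'-B_1'\|_\HS^2\le\tr(B_{2N}'-B_1')=\int_1^{2N}\tr\big(B_\lambda'-B_\lambda'^2\big)\frac{d\lambda}\lambda\le C\ell^2 .
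\end{equation}

The operator $B_1'$ is the compression to $L^2(p)$ of the projection onto the graph $\{(v,T_1^*v)\}$. This graph is again a space of polynomials. Write $X=\{x_0+k\delta:0\le k<N\}$ and $\zeta(y)=e^{\delta(y-x_0)}$. Then
\[
T_1^*v(y)=\frac{s\phi_{x_0}(y)}{2Np(y)}\,q(\zeta(y)),\qquad q(\zeta)=\sum_{k<N}v_ke^{-k^2\delta^2/2}\zeta^k .
\]
Moreover $\sum_k|v_k|^2=\E|q(e^{\delta\xi/\sqrt2+\ii\vartheta})|^2$, where $\xi\sim\mathcal N(0,1)$ and $\vartheta$ is independent and uniform on $[0,2\pi]$. Hence the graph is isometric to the polynomials of degree less than $N$ in $L^2(m_1+m_2)$. Here $m_1$ is absolutely continuous on $\CC$, and $m_2$ is the image under $\zeta$ of the density $(s\phi_{x_0}/2N)^2/p$. Under this isometry, $B_1'$ becomes the compression to $(0,\infty)$ of the projection onto these polynomials. The map $\zeta$ is increasing, with $\delta/e\le\zeta'\le e\delta$ on $3W$. Lemma~\ref{l:mobius} therefore gives
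\begin{equation}\label{offB'}
\|\one_QB_1'\one_{(3Q)^c}\|_\HS\le C\quad\text{for every interval }Q\subset W .
\end{equation}

\step5{Choice of the weights.} Let $\mathcal B$ be the set of functions $f=b+Pg$ on $W$ with $s\|b\|_\infty\le1$ and $V_W(g)\le1$. For a linear map $\Lambda$, put
\[
\alpha_x(\Lambda)=\sup_{f\in\mathcal B}s^2|f-P\Lambda f|^2(x),\qquad \beta_j(\Lambda)=\sup_{f\in\mathcal B}s\int_{A_j}(\Lambda f)^2 .
\]
When $\nu$ is a probability vector, we claim that $\Lambda=\Lambda_{\nu,\tau}$ satisfies
\begin{equation}\label{avg}
\sum_{x\in X}\nu_x\alpha_x(\Lambda)+\sum_{j\in\mathcal J}\tau_j\beta_j(\Lambda)\le C\ell^2,\qquad \sup_{f\in\mathcal B}\|\Lambda f\|_{p_*}\le C .
\end{equation}
The second bound is immediate from \eqref{blocks}. For the first, note that $s\tau_j\le Cp$ on $A_j$, and treat the terms of \eqref{blocks} separately. The operators $H$, $H^*$ and $B'-B_1'$ contribute at most $C$ times their squared Hilbert--Schmidt norms, hence $C\ell^2$ by \eqref{count} and \eqref{comp}. The term $(1-B)(sb)$ contributes $C\ell^2$ by \eqref{offB} and Lemma~\ref{l:dyadic}, applied with $N$ cells and $\lambda=\nu$.

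For $B_1'g$, we use \eqref{offB'} and Lemma~\ref{l:dyadic} with the cells $A_j$. The measure $\lambda$ puts mass $3$ at each of $\pm t$, $\min W$ and $\max W$. It also puts mass $C\sup_{A_i}p/s$ at $a_i$, for each cell disjoint from $(-t,t)$. Its total mass is bounded, by \eqref{thr}. Let $Q\supset A_j$ be dyadic, with $j\in\mathcal J$. Either $3Q$ contains one of the four points, or it is a union of cells disjoint from $[-t,t]$. Since $\|g\|_p^2\le3$ and $s\int_{A_i}g^2\le C$, we have $\|g\one_{3Q}\|_p^2\le\lambda(3Q)$ in both cases. This proves \eqref{avg}.

The functions $\alpha_x$ and $\beta_j$ are convex in $\Lambda$. Any pair of probability vectors is dominated by twice an admissible pair $(\nu,\tau)$, namely its average with the uniform vectors. By the minimax theorem, some convex combination $\Lambda_W$ of ridge maps has $\max_X\alpha_x+\max_{\mathcal J}\beta_j\le C\ell^2$. A similar passage from weighted $L^2$ bounds to uniform bounds is used for projection constants in \cite{KT}. Now \eqref{cells}, and \eqref{grid} applied to $g-\Lambda_Wf$, yield
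\begin{equation}\label{local}
s\|f-P\Lambda_Wf\|_{\infty,W}+V_W(\Lambda_Wf)\le C\ell\quad\text{for all }f\in\mathcal B .
\end{equation}

\step6{Gluing.} If $2M\le20D$, we take $\Lambda=\Lambda_I$. Otherwise, cut $I$ into intervals $[c_k,c_{k+1}]$ with lengths in $[10D,20D]$, and let $W_k=[c_k-3D,c_{k+1}+3D]\cap I$. Put $h_k=\Lambda_{W_k}\tilde F$, except that $h_k=0$ when $W_k\subset[-t+4\sqrt n,t-4\sqrt n]$.

The bound \eqref{local} also holds for these zero functions. Indeed, for $x$ in such a window, $\phi_x\le d\phi/s^3$ on $\{|y-x|\le2\sqrt n\}$, and the complement of this set has $\phi_x$-mass at most $s^{-2}$. The Cauchy--Schwarz inequality on both sets gives $|Pg(x)|\le2s^{-3/2}$.

Let $q=\lfloor n\rfloor$. Let $\psi$ be the distribution function of a sum of independent uniform variables on $[-16\sqrt n/j,16\sqrt n/j]$, $j=1,\dots,q$, as in \cite[Section~1.3]{Hor}. Then $\psi=0$ on $(-\infty,-D]$ and $\psi=1$ on $[D,\infty)$. Differentiating the first $j$ uniform densities gives $\|\psi^{(j)}\|_\infty\le j!/(16\sqrt n)^j$ for $j\le q$. We define
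\[
\Lambda\tilde F=G=\sum_k\psi_kh_k,\qquad\psi_k=\psi(\cdot-c_k)-\psi(\cdot-c_{k+1}),
\]
where $\psi(\cdot+M)$ is read as $1$ and $\psi(\cdot-M)$ as $0$. The $\psi_k$ form a partition of unity.

We first bound $V(G)$. Since $G^2\le\sum_k\psi_kh_k^2$, we have $s\int_AG^2\le C\ell^2$ for every unit interval $A\subset I$. Outside $I$, $G$ equals the function $h_k$ of an end window. Hence $s\|G\|_{\phi_x}^2\le C\ell^2$ for $x\in I$. By \eqref{thr}, the part of $d\int G^2\phi$ over $I\setminus[-t,t]$ is also at most $C\ell^2$. On the rest of the line, only boundedly many $\psi_kh_k$ are nonzero. Thus $V(G)\le C\ell$.

We turn to the bias at $x\in I$. If $x$ is at distance at least $2D$ from all interior cut points, then $G=h_k$ on $[x-D,x+D]$ for some $k$ with $x\in W_k$. If $|x-c_k|<2D$, then $G=h_{k-1}+\psi(\cdot-c_k)(h_k-h_{k-1})$ on that interval. In both cases, the Cauchy--Schwarz inequality shows that replacing $G$ by this local expression changes $PG(x)$ by at most $C\ell s^{-1/2}e^{-D^2/4}\le C\ell/s$. By \eqref{local}, it only remains to prove, in the second case, that
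\[
|P(\bar\psi v)(x)|\le C,\qquad\text{where }\bar\psi=\psi(\cdot-c_k),\quad v=\frac s{C\ell}(h_k-h_{k-1}).
\]
By \eqref{local} again, $|Pv|\le1$ on $[x-\sqrt n,x+\sqrt n]$ and $\|v\|_{\phi_x}^2\le s$. So $|Pv|\le e^n$ on $\DD(x,\sqrt n)$ by \eqref{fock}. In each half-disc, the arc has harmonic measure at most $2|z-x|/\sqrt n$ at $z$. Hence $|Pv(z)|\le e^{2\sqrt n|z-x|}$ on the disc. Cauchy's formula with radius $j/\sqrt n$ gives $|(Pv)^{(j)}(x)|\le(e^2\sqrt n)^j$ for $j\le n$. Parseval's identity in the Hermite basis now yields
\[
|P(\bar\psi v)(x)|=\Big|\sum_{j\ge0}\frac{(P\bar\psi)^{(j)}(x)\,(Pv)^{(j)}(x)}{j!}\Big|
\le\sum_{j<q}\Big(\frac{e^2}{16}\Big)^j+\sqrt s\,\frac{\|\psi^{(q)}\|_\infty}{\sqrt{q!}}\le C .
\]
For the terms $j\ge q$, we used the Cauchy--Schwarz inequality, $j!\ge q!\,(j-q)!$ and \eqref{fock} for $\bar\psi^{(q)}$. This proves \eqref{goal}.

When $M=\infty$, the masses of $\hat\mu$ decay at a Gaussian rate, and $F$ grows at most linearly by Lemma~\ref{l:reduction}. So \eqref{est} is an absolutely convergent integral of $F$. \qed

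\subsection{Proof of Theorem~\ref{t:lower}}

Write $\kappa=\kappa(\hat\mu)$. Since $\kappa\ge1$, we may assume that $n=\log s$ is large.

\medskip\noindent\textbf{Test functions:} Put $\chi(x)=e^{-x^2/(2n)}\one_{|x|<5n}$, and for $m=1,\dots,s$,
\[
a_m=t+10n(m-\tfrac12),\qquad e_{m,\omega}(x)=\chi(x-a_m)\,e^{\ii\omega(x-a_m)} .
\]
For different $m$, these functions have disjoint supports, and they all vanish at $0$. If $0\le\omega\le\sqrt n$ and $|z_m|\le1$, then
\begin{equation}\label{low}
\Delta\Big(\mathrm{Re}\sum_mz_me_{m,\omega}\Big)\le C\sqrt s\,e^{\omega^2/2}.
\end{equation}
To see this, let $f$ be the sum with the indicator removed from $\chi$. Then $f=Pg$ for $g(y)=\int f(y+\ii v)\phi(v)\,dv$, and $|g(y)|\le Ce^{\omega^2/2}\sum_me^{-(y-a_m)^2/(2n)}$. By \eqref{thr}, $V(g\one_{y>t})\le C\sqrt se^{\omega^2/2}$. Truncating $g$ and restoring the indicators costs at most $Ce^{\omega^2/2}s^{-12}$ in sup-norm.

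\medskip\noindent\textbf{Construction of the prior:} Let $u_1,\dots,u_s$ be independent $\mathcal N(0,n)$ variables conditioned on $|u_m|<5n$. Put $\t_m=a_m+u_m$ for $m\le s$, and $\t_m=0$ otherwise. Below, $\E$ includes this prior.

Without the conditioning, the posterior law of $u_m$ would be Gaussian with variance $n/(n+1)$. Let $\eta_m=\eta_m(y_m)$ be the mass that it gives to $\{|u_m|\ge5n\}$. Then $\E\eta_m\le2s^{-12}$, and the actual posterior satisfies
\begin{equation}\label{post}
\big|\E[e^{-\ii\omega u_m}\mid y_m]\big|\le e^{-\omega^2n/(2n+2)}+2\eta_m .
\end{equation}
If $\omega\ge\sqrt n+1$, the left-hand side thus has $L^2$-norm at most $\varepsilon_s=2s^{-1/2}e^{-\sqrt n/2}$.

\medskip\noindent\textbf{Proof of (i):} Let $k=\lfloor\sqrt n\rfloor$, and define
\[
F_u^\pm(x)=\sum_m\chi(x-a_m)\sum_{j=2}^k\frac{\cos((k\pm j)(x-\t_m))}j
=\mathrm{Re}\sum_{j=2}^k\frac1j\sum_me^{-\ii(k\pm j)u_m}e_{m,k\pm j}(x).
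\]
By \eqref{low}, $\Delta(F_u^-)\le Cs$. The difference $F_u^+-F_u^-$ is bounded by $2\sup_v|\sum_{j=2}^k\sin(jv)/j|\le C$; this is Fejér's classical construction \cite[Chapter~VIII]{Zyg}. Hence $r(F_u^+)\le Cs$ for every $u$. On the other hand, $\E\,\bF_u^+(\t)=s\,\E\chi(u_1)\sum_{j=2}^k1/j\ge cs\log n$. Applying \eqref{price} for each $u$, we get
\begin{equation}\label{big}
\E\hat\mu(F_u^+)\ge cs\log n-C\kappa s .
\end{equation}

We now show that the left-hand side is small. If $|F|\le1$ and $F(0)=0$, then $|\bF(\t)|\le s$ and $r(F)\le s$, so $\E\hat\mu(F)^2\le4\kappa^2s^2$. Apply this to the real and imaginary parts of $\sum_m\pm e_{m,\omega}$, and average over the signs. This gives $\sum_m\E|\hat\mu(e_{m,\omega})|^2\le8\kappa^2s^2$. Conditioning on $y$ and using the Cauchy--Schwarz inequality, we obtain for $\omega=k+j$, $j\ge2$,
\begin{equation}\label{small}
\Big|\sum_m\E\big[e^{-\ii\omega u_m}\hat\mu(e_{m,\omega})\big]\Big|\le C\kappa s^{3/2}\varepsilon_s .
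\end{equation}
Therefore $|\E\hat\mu(F_u^+)|\le C\kappa se^{-\sqrt n/2}\log n\le C\kappa s$. Together with \eqref{big}, this gives $\kappa\ge c\log n$.

\medskip\noindent\textbf{Proof of (ii):} Keep only the term $m=1$ in $F_u^\pm$, and take $\t_1=\dots=\t_s=a_1+u_1$. Inequality \eqref{big} still holds. Let $G(y)=\gamma(y)(e_{1,\omega})$. The risk bound \eqref{price} at $\t=0$ gives $d|PG(0)|\le C\kappa s$. At $\t=(x,\dots,x,0,\dots,0)$, it gives $|PG(x)|\le C\kappa$ and $\Var_xG\le C\kappa^2s$. Hence
\[
\E\big[e^{-\ii\omega u_1}\hat\mu(e_{1,\omega})\big]=s\,\E\big[e^{-\ii\omega u_1}G(y_1)\big]+(d-s)PG(0)\,\E e^{-\ii\omega u_1}
\]
satisfies the bound \eqref{small}, and we conclude as before.

\medskip\noindent\textbf{Proof of (iii):} We return to the first prior, and put
\[
F_0(x)=\sum_m\chi(x-a_m),\qquad F_u(x)=\sum_m\chi(x-a_m)\big(1-\cos(x-\t_m)\big)\ge0 .
\]
By \eqref{low}, both have $r\le C\sqrt s$. Moreover $\bF_u(\t)=0$, while $0\le\bF_0(\t)\le s$ and $\E\,\bF_0(\t)\ge cs$. The event $\mathcal E=\{\max_m\eta_m\le1/20\}$ has probability at least $1-40s^{-11}$. On it, \eqref{post} with $\omega=1$ gives $\E[F_u(x)\mid y]\ge F_0(x)/10$ for all $x$. Since $\hat\mu\ge0$,
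\[
C\kappa\sqrt s\ge\E\hat\mu(F_u)\ge\tfrac1{10}\E\big[\hat\mu(F_0)\one_{\mathcal E}\big]\ge cs-C\kappa\sqrt s .\qquad\qed
\]

\section{Lemmas}\label{s:lemmas}

The first lemma combines the duality argument of \cite{JN,PW} with Hájek's projection inequality. The latter removes the need to assume that $F$ is bounded.

\begin{lemma}\label{l:reduction}
If $r(F)<\infty$, then $F$ grows at most linearly, and
\[
\Delta(\tilde F)^2+d\,\Var_0g_F+s\sup_{x\in I}\Var_xg_F\le Cr(F)^2 .
\]
\end{lemma}

\begin{proof}
Assume that $F(0)=0$. Let $r>r(F)$, and let $T$ be an estimator with risk at most $r^2$ on $\Theta$. We first find $g$ with $Pg(0)=0$ such that, for all $x\in I$,
\begin{equation}\label{g}
s|Pg(x)-F(x)|\le9r,\qquad s\,\Var_xg\le9r^2,\qquad d\,\Var_0g\le9r^2 .
\end{equation}
For each $x$, these conditions define a bounded, closed and convex subset of $L^2(\phi)$, which is weakly compact. So it suffices to satisfy them on an arbitrary finite set $E\subset I$ containing $0$.

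Let $\pi_0,\pi_1$ be probabilities on $E$, and $\pi_v=(1-v)\pi_0+v\pi_1$. Form $s$ disjoint groups of $m=\lfloor d/s\rfloor$ coordinates. Independently in each group, give one uniformly chosen coordinate a value drawn from $\pi_v$, and set all other coordinates to $0$. This prior is supported on $\Theta$. Hence the mean $\beta(v)$ of $T-\bF(\t)$ satisfies $|\beta|\le r$, and $|\beta'(v)|\le4r$ for some $v\in[\frac14,\frac34]$. Fix this $v$.

Let $G_k$ be the conditional expectation of $T$ given the observations of group $k$. For $i$ in group $k$, let $g^{(i)}(y_i)=\E_0[G_k\mid y_i]$, where the other observations of the group have mean $0$. Let $g$ be the average of the $sm$ functions $g^{(i)}$. Differentiating the product prior gives
\[
\beta'(v)=s\int(Pg-F)\,d(\pi_1-\pi_0).
\]
For independent variables $Y_k$, Hájek's inequality states that $\Var\,T\ge\sum_k\Var\,\E[T\mid Y_k]$. We apply it to the groups at fixed $\t$, and average over $\t$. By convexity of the variance, $\sum_k\E\,\Var_\t G_k\le r^2$. Applying the same inequality within each group, and convexity again, we get
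\[
s\int Q_x(g)\,\pi_v(dx)\le r^2,\qquad\text{where }Q_0=m\Var_0\ \text{ and }\ Q_x=\Var_x\text{ for }x\ne0 .
\]
Thus, for every pair $(\pi_0,\pi_1)$, some $g$ satisfies
\[
s\int(Pg-F)\,d(\pi_1-\pi_0)+\frac sr\int Q_x(g)\,d(\pi_0+\pi_1)\le8r .
\]
The left-hand side is convex in $g$ and affine in the pair. By the minimax theorem, a single $g$ makes it at most $9r$ for all pairs. Subtracting a constant from $g$, testing on point masses and using $d\le2sm$ gives \eqref{g}.

Put $f=Pg$ and $\rho=r/\sqrt s$. Since $|f'(x)|^2\le\Var_xg$, we have $|F(x)-F(x')|\le C\rho(1+|x-x'|)$ on $I$. Next, $|F(x)|\le C\rho$ for $x\in I\cap[-t,t]$. This is clear if $t\le1$. Otherwise, take a unit interval $A\subset[-t,t]$ with endpoint $x$. By \eqref{g} and \eqref{thr}, both $\int_A(g-f(x))^2$ and $\int_Ag^2$ are at most $C\rho^2$, so $|f(x)|\le C\rho$. It follows that, for $x\in I$ and $y\in\RR$,
\[
|g_F(y)|\le C\rho(1+|y|-t)\one_{|y|>t},\qquad |g_F(y)-f(x)|\le C\rho(1+|y-x|).
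\]
With \eqref{thr} and \eqref{g}, these bounds control the variances of $g_F$ and give $V(g-g_F)\le Cr$. Since $\tilde F=(F-Pg)+P(g-g_F)$, the result follows by letting $r\downarrow r(F)$.
\end{proof}

\begin{lemma}\label{l:sampling}
Let $1\le k\le K$ be integers and $A$ a compact interval. There are points $u_1,\dots,u_{4K}$ of $A$ and polynomials $w_1,\dots,w_{4K}$ of degree less than $k$, nonnegative on $A$ and with sum $1$, such that every polynomial $q$ of degree less than $K$ satisfies
\[
|q(x)|\le C\frac Kk\sum_jw_j(x)|q(u_j)|,\qquad x\in A .
\]
\end{lemma}

\begin{proof}
Take $A=[-1,1]$, $\alpha_j=2\pi j/(4K)$ and $u_j=\cos\alpha_j$. Let $\Phi_k(\alpha)=k^{-1}\sin^2(k\alpha/2)/\sin^2(\alpha/2)$ be the Fejér kernel, and $\Psi=\frac13\{\Phi_k+\Phi_k(\cdot+\pi/k)+\Phi_k(\cdot-\pi/k)\}$. Using $\sin^2+\cos^2=1$, we get $\Psi(\alpha)\ge ck(1+k|\alpha|)^{-2}$ on $[-\pi,\pi]$. The polynomials defined by
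\[
w_j(\cos\alpha)=\frac{\Psi(\alpha-\alpha_j)+\Psi(\alpha+\alpha_j)}{8K}
\]
have degree less than $k$, are nonnegative on $A$ and sum to $1$. The de la Vallée Poussin kernel $\Omega=2\Phi_{2K}-\Phi_K$ satisfies $|\Omega(\alpha)|\le CK(1+K|\alpha|)^{-2}\le C(K/k)\Psi(\alpha)$. The result follows from the exact quadrature $q(\cos\alpha)=(4K)^{-1}\sum_jq(u_j)\Omega(\alpha-\alpha_j)$.
\end{proof}

Off-diagonal bounds for the Bergman kernel of a general compactly supported measure are given in \cite{BO,Fin}. We need a version that is uniform over all locations and scales.

\begin{lemma}\label{l:mobius}
Let $m$ be a measure on $\CC$ for which the polynomials of degree less than $N$ form an $N$-dimensional subspace of $L^2(m)$, with reproducing kernel $\K$. For all $a\in\CC$ and $\rho>0$,
\[
\int_{|z-a|\le2\rho}\int_\CC\min\Big\{1,\frac{|z-z'|^2}{\rho^2}\Big\}|\K(z,z')|^2\,dm(z')\,dm(z)\le55 .
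\]
The same holds for the closure of all polynomials, if its point evaluations are bounded.
\end{lemma}

\begin{proof}
Consider the unit vector $v(z)=(v_0,v_1)=(\rho,z-a)/\sqrt{\rho^2+|z-a|^2}$, and let $\Pi$ be the projection with kernel $\K$. The operator $G=v_0\Pi\bar v_0+v_1\Pi\bar v_1$ is positive and has trace $N$. Its range consists of multiples of $v_0$ by polynomials of degree at most $N$, so its rank is at most $N+1$. Hence $\|G\|_\HS^2\ge N^2/(N+1)$. As $G$ has kernel $\K(z,z')\langle v(z),v(z')\rangle$,
\[
\iint|\K(z,z')|^2\big(1-|\langle v(z),v(z')\rangle|^2\big)\,dm\,dm=N-\|G\|_\HS^2\le1 .
\]
The factor in parentheses equals $\rho^2|z-z'|^2/\{(\rho^2+|z-a|^2)(\rho^2+|z'-a|^2)\}$. When $|z-a|\le2\rho$, it is at least $\frac1{55}\min\{1,|z-z'|^2/\rho^2\}$. The last assertion follows from Fatou's lemma, since the kernels converge pointwise as $N\to\infty$.
\end{proof}

\begin{lemma}\label{l:dyadic}
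Let an interval $W$ be divided into $2^k$ equal cells $A_j$. Let $B$ be a contraction on the $L^2$ space of a measure on $\RR$, with $\|\one_QB\one_{(3Q)^c}\|_\HS\le C$ for all dyadic intervals $Q\subset W$. Let $\lambda$ be a finite measure, and let $\mathcal U_j$ be the set of functions $u$ such that $\|u\|^2\le\lambda(\RR)$ and $\|u\one_{3Q}\|^2\le\lambda(3Q)$ for all dyadic $Q\supset A_j$. Then
\[
\sum_j\sup_{u\in\mathcal U_j}\|\one_{A_j}Bu\|^2\le C(k+1)^2\lambda(\RR).
\]
\end{lemma}

\begin{proof}
Let $A_j=Q_0\subset\dots\subset Q_k=W$ be the dyadic ancestors of $A_j$, and read $3Q_{k+1}$ as $\RR$. Splitting $u\in\mathcal U_j$ along the nested sets $3Q_i$ gives
\[
\|\one_{A_j}Bu\|\le\lambda(3A_j)^{1/2}+\sum_{i=0}^k\|\one_{A_j}B\one_{(3Q_i)^c}\|_\HS\,\lambda(3Q_{i+1})^{1/2}.
\]
Fix $i$. The squared Hilbert--Schmidt norms add up to at most $C^2$ over the cells having a given ancestor $Q_i$, and the corresponding intervals $3Q_{i+1}$ have bounded overlap. So each of the $k+2$ terms has $\ell^2$-norm in $j$ at most $C\lambda(\RR)^{1/2}$. The triangle inequality completes the proof.
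\end{proof}

\end{document}
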